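# Verifiable Dynamic Pricing: The Minimax Cost of Certifying Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Pricing algorithms built on regression oracles attain $\tilde{\mathcal O}(T^{2/3})$ regret if their model class contains the true purchase probability. A seller observes neither this condition nor its own regret. We study the smallest regret bound that the seller can *certify* from its sales. A certificate must be valid for every Lipschitz demand function of a $d$-dimensional context and a price, and it should be small when the model class is correct. For i.i.d. contexts with an arbitrary unknown distribution, we determine the optimal certificate at every regret budget from $T^{2/3}$ to $T$. The best certifiable regret has order $T^{\frac{d+1}{d+2}}$ for $d\le2$, up to logarithms, $T^{\frac{d+4}{d+6}}$ for $3\le d\le6$, and $T^{\frac{2d+3}{2d+6}}$ for $d\ge6$. Each rate is polynomially below the minimax Lipschitz regret $T^{\frac{d+2}{d+3}}$. For $d\ge3$, the best certificate requires giving up polynomially more than $T^{2/3}$ revenue. Our algorithm modifies inverse gap weighting by letting similar customers share one random test price.

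## 1 INTRODUCTION

In contextual dynamic pricing, a seller sees a context $x_t$, posts a price $p_t$, and observes a purchase $y_t\sim\mathrm{Ber}(f^\star(x_t,p_t))$. The paper *Neural Dynamic Pricing: Provable and Practical Efficiency* (henceforth NDP) argues that common assumptions on $f^\star$ cannot be checked in practice. Its algorithm, `DP-IGW`, combines inverse gap weighting with a regression oracle for a flexible class $\mathcal F$. It has regret $\tilde{\mathcal O}(T^{2/3}R^{1/3})$, where $R$ is the regret of the oracle.

This guarantee still assumes realizability, $f^\star\in\mathcal F$. Under Lipschitz continuity alone, NDP proves a lower bound of $\Omega(T^{\frac{d+2}{d+3}})$. A seller cannot directly tell which statement describes its market, because regret depends on prices it did not post.

> **Question**: *If the model is right, how small a regret can the seller prove to someone who accepts only Lipschitz continuity, and how much revenue does the proof cost?*

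Our contributions are as follows.

- We design `Audited-IGW`, which posts prices and reports an upper confidence bound on its own regret. The bound is valid without realizability. Under realizability it is polynomially smaller than $T^{\frac{d+2}{d+3}}$ in every dimension, for example whenever $R$ is polylogarithmic (Theorem 5.1).
- We prove a matching lower bound at every regret budget, even when $\mathcal F$ is a single known function (Theorem 5.3). The $\tilde{\mathcal O}(T^{2/3})$ guarantee is certifiable in general if and only if $d=1$.
- We show that no analysis of the sales record of unmodified `DP-IGW` attains the optimal rate (Proposition 5.4).
- We obtain one algorithm with regret $\tilde{\mathcal O}(T^{2/3})$ when the model is right and $\tilde{\mathcal O}(T^{\frac{d+2}{d+3}})$ when it is wrong, at any fixed confidence level (Corollary 5.2).

## 2 RELATED WORKS

**Contextual Pricing and Bandits.** Inverse gap weighting is due to Abe & Long (1999) and Foster & Rakhlin (2020). Zhu & Mineiro (2022) extend it to continuous actions by rejection sampling, and NDP adapts it to pricing. The rate $T^{\frac{d+2}{d+3}}$ is minimax optimal, up to logarithms, for Lipschitz contextual bandits (Slivkins, 2014). Recent minimax results cover semiparametric pricing (Gong et al., 2026) and nonparametric pricing with inventory (Han et al., 2026). These works bound regret within an assumed class. We require a bound that is valid on a large class and small on a subclass.

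**Certificates and Optimal Values.** Dann et al. (2019) output policy certificates within an assumed model. Bachoc et al. (2021) and Zhao (2026) study certified Lipschitz optimization of a single function. Hartline et al. (2024) audit the calibrated regret of a pricing algorithm. Closest in aim, Kong et al. (2020) and Lee et al. (2023) estimate the optimal value of a linear contextual bandit faster than a good policy can be learned. They use finitely many actions and assumptions on the contexts. To our knowledge, neither the nonparametric certification rate nor its trade-off with regret was known.

**Testing and Honest Inference.** Nonparametric testing can be easier than estimation (Ingster, 1993), and honest $L_2$ confidence sets can partly adapt to a submodel (Robins & van der Vaart, 2006). Closest in technique, Lee & Barber (2021) bound the error of a fitted regression using repeated covariates. Our pair score is their statistic, which builds on Chan et al. (2014), applied to reweighted residuals. Regret differs from regression error because it averages over contexts but maximizes over prices. The seller also chooses the prices adaptively and pays for bad ones.

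Our lower bound combines the equal-revenue construction of Kleinberg & Leighton (2003), Ingster's random signs, and the heavy and light points used in closeness testing (Batu et al., 2013).

## 3 PRELIMINARIES

**Problem Setting.** Contexts are i.i.d. from an arbitrary unknown distribution $\mathcal D$ on $[0,1]^d$, with $d\ge1$. Prices lie in $[0,1]$. For a known $L\ge1$, let $\mathcal L$ be the class of $[0,1]$-valued functions with
$$|f(x,p)-f(x',p')|\le L(\|x-x'\|_2+|p-p'|).$$
Write $r(x,p)=pf^\star(x,p)$, $v(x)=\max_p r(x,p)$ and $V=\int v\,d\mathcal D$. The regret is the random variable
$$\mathrm{Reg}(T)=\sum_{t=1}^T\big(v(x_t)-r(x_t,p_t)\big).$$

Fix $\delta\in(0,1/2]$. Positive constants $c,C$ depend only on $(d,L,\delta)$ and may change between lines. We take $T=2H$ sufficiently large and write $\ell=\log T$.

**Definition 3.1.** *A pricing algorithm that reports a number $U\ge0$ after $T$ steps is* honest *if $\mathbb P(\mathrm{Reg}(T)\le U)\ge1-\delta$ for every $\mathcal D$ and every $f^\star\in\mathcal L$. We call $U$ its* certificate.

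**Regression Oracle.** The seller has a model class $\mathcal F\subset\mathcal L$.

**Assumption 3.2.** *Before each step, the oracle returns $\hat f_t\in\mathcal L$ based on past data. If $f^\star\in\mathcal F$, then under any pricing rule*
$$\mathbb E\sum_{t\le T}\big(\hat f_t(x_t,p_t)-f^\star(x_t,p_t)\big)^2\le R,$$
*where $R\in[\ell,T^{1/4}]$ is known.*

The inequality follows from a square-loss or log-loss regret bound (NDP, Lemma A.6). The condition $\hat f_t\in\mathcal L$ concerns only the seller's own predictor.

For finite $\mathcal F$, exponential weighting stays in the convex set $\mathcal L$ and has square-loss regret at most $2\log|\mathcal F|$ (Cesa-Bianchi & Lugosi, 2006). Applied to a $1/T$-net, it gives $R=\mathcal O(\log T)$ for networks of fixed architecture with bounded weights and Lipschitz activations.

**The Rate.** For a regret budget $B\in[T^{2/3},T]$, define
$$\varepsilon^\star(B)=\begin{cases}T^{-\frac1{d+2}},&d\le2,\\[2pt] \max\Big\{T^{-\frac2{d+6}},\ T^{-\frac3{2d+6}},\ (BT)^{-\frac1{d+5}},\ (BT^2)^{-\frac1{2d+5}}\Big\},&d\ge3.\end{cases}$$
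The four terms come from the increasing function
$$\Psi(\varepsilon)=\varepsilon^6\min\{T,B/\varepsilon\}\min\{n,n^2\},\qquad n=T\varepsilon^d .$$
Comparing exponents gives
$$T^{-1/3}\le\varepsilon^\star\le T^{-\frac1{d+2}},\qquad \Psi(\varepsilon^\star)\le1,\qquad \Psi(\varepsilon^\star)=1\ \text{ if }d\ge3.\tag{1}$$

## 4 ALGORITHM

For a predictor $g$, let $\hat r(x,p)=pg(x,p)$. Let $\hat p(x)$ maximize $\hat r(x,\cdot)$, with maximum $\hat v(x)$. Define the estimated gap and the acceptance probability at scale $z>0$ by
$$\Delta(x,p)=\hat v(x)-\hat r(x,p),\qquad a_z(x,p)=\frac{z}{z+\Delta(x,p)}.$$
Set $\eta=(R/T)^{1/3}$ and choose the remaining parameters as follows.

| | Resolution $\varepsilon$ | Audit rate $\alpha$ | Panel capacity $m$ |
|---|---|---|---|
| $d\le2$ | $\max\{\eta,(\ell/T)^{1/(d+2)}\}$ | $\ell/(T\varepsilon^3)$ | $\lceil\ell/\varepsilon^2\rceil$ |
| $d\ge3$ | $\varepsilon^\star(B)$ | $\min\{1,B/(T\varepsilon)\}$ | $\lceil1/\varepsilon^2\rceil$ |

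Let $\kappa=\min\{1,T\varepsilon^d\}$ and $\Gamma=\alpha\kappa T\varepsilon^2$. Let $C_0=C_0(d,L,\delta)$ be sufficiently large. Partition $[0,1]^d$ into $M=\lceil1/\varepsilon\rceil^d$ equal cubes $\mathcal C_j$.

---

**Algorithm 1** `Audited-IGW`

1. **for** $t=1,\dots,H$: draw $q\sim\mathrm{Unif}[0,1]$. Using $g=\hat f_t$, post $q$ with probability $a_\eta(x_t,q)$ and $\hat p(x_t)$ otherwise. Update the oracle.
2. Freeze $g=\hat f_\tau$, with $\tau$ uniform on $\{1,\dots,H\}$.
3. **for** $t=H+1,\dots,T$:
   - Add customer $t$ to the current *panel* of its cube. First open a new panel if there is none or the current one has $m$ members.
   - When a panel opens, independently make it *active* with probability $\alpha$ and draw its test price $q\sim\mathrm{Unif}[0,1]$.
   - In an inactive panel, post $\hat p(x_t)$.
   - In an active panel, draw $A_t\sim\mathrm{Ber}(a_\varepsilon(x_t,q))$. Post $q$ if $A_t=1$ and $\hat p(x_t)$ otherwise. Record
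$$Z_t=A_t\,\frac{qy_t-\hat r(x_t,q)}{\sqrt{a_\varepsilon(x_t,q)}}.$$
4. Let $\hat S$ be the sum of the scores (2) over active panels. Report
$$\hat V=\frac1H\sum_{t>H}\hat v(x_t)+C_0\Big(\varepsilon+\frac{\hat S_+}{\Gamma}\Big),\qquad U=\Big(T\hat V-\sum_{t\le T}p_ty_t+C_0\sqrt T\Big)_+ .$$

---

**Sharing the Test Price.** Step 1 is `DP-IGW` with $\gamma=1/\eta$. Step 3 uses the same rejection rule, but a whole panel shares the proposal $q$. If the model is wrong at $q$, the residuals of the panel have a common bias.

**Scoring a Panel.** Let $b_k=2\sqrt{k\ell}+4\ell/\sqrt\varepsilon$. With sums over its $k$ members, an active panel has score
$$Y=\ell\cdot\mathbb 1\Big\{\sum_tZ_t>2b_k\Big\}\quad(d\le2),\qquad\qquad Y=\frac1k\sum_{t\ne u}Z_tZ_u\quad(d\ge3).\tag{2}$$
The *alarm score* on the left applies when one panel can be large enough to reveal an error. The *pair score* on the right pools weak evidence from many panels.

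**Remark.** The audit requires no oracle updates. Each step needs one greedy price, one further evaluation of $g$, and running sums of $Z_t$ and $Z_t^2$.

## 5 THEORETICAL ANALYSIS

### 5.1 CERTIFICATE UPPER BOUND

**Theorem 5.1.** *Under Assumption 3.2, Algorithm 1 is honest for every $B\in[T^{2/3},T]$. If $f^\star\in\mathcal F$, then for every $\mathcal D$,*
$$\mathbb E\,\mathrm{Reg}(T)\le C\big(B+T^{2/3}R^{1/3}\big),\qquad 
\mathbb E\,U\le\begin{cases}C\big(T\varepsilon^\star(B)\,\ell^{\frac1{d+2}}+T^{2/3}R^{1/3}\big),&d\le2,\\ C\,T\varepsilon^\star(B),&d\ge3.\end{cases}$$

The proof is in Appendix A.

**Discussion on Theorem 5.1.** Learning to accuracy $\varepsilon$ requires trying about $1/\varepsilon$ prices in every cube. Certification only has to estimate how often a random price beats the predicted optimum, so about one test price per cube suffices.

The table lists exponents of $T$ for polylogarithmic $R$. The last two columns are optimal by Theorem 5.3.

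| $d$ | Minimax Lipschitz regret | Certificate from `DP-IGW` | Best certificate at regret $\tilde{\mathcal O}(T^{2/3})$ | Best certificate at any regret |
|---|---|---|---|---|
| 1 | 3/4 | ≥ 7/9 | 2/3 | 2/3 |
| 2 | 4/5 | ≥ 17/21 | 3/4 | 3/4 |
| 3 | 5/6 | ≥ 5/6 | 19/24 | 7/9 |
| 6 | 8/9 | ≥ 29/33 | 28/33 | 5/6 |
| 10 | 12/13 | ≥ 41/45 | 67/75 | 23/26 |

Because certification is faster than learning, a short initial audit can protect the whole horizon. Appendix B proves the following.

**Corollary 5.2.** *Under Assumption 3.2 with $R=\mathcal O(\log T)$, one algorithm has both guarantees below, each with probability at least $1-\delta$:*

- *$\mathrm{Reg}(T)=\tilde{\mathcal O}(T^{\frac{d+2}{d+3}})$ for every $f^\star\in\mathcal L$;*
- *$\mathrm{Reg}(T)=\tilde{\mathcal O}(T^{2/3})$ for every $f^\star\in\mathcal F$.*

### 5.2 LOWER BOUND OF CERTIFIED PRICING

**Theorem 5.3.** *For every $B\in[T^{2/3},T]$ there is a context-free $f_0\in\mathcal L$ such that every honest algorithm satisfies*
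$$\sup_{\mathcal D}\mathbb E_{f_0,\mathcal D}\,\mathrm{Reg}(T)\le B\quad\Longrightarrow\quad\sup_{\mathcal D}\mathbb E_{f_0,\mathcal D}\,U\ge c\,T\varepsilon^\star(B).$$
*This holds even if the algorithm is given $f_0$ and honesty is required only for demands that are non-increasing in price.*

**Discussion on Theorem 5.3.** The bound applies to $\mathcal F=\{f_0\}$, so a better oracle cannot remove it. For $d\ge3$ and $B\ge T^{2/3}R^{1/3}$, the two theorems match up to constants.

For example, when $3\le d\le6$, the optimal certificate has order $T(BT)^{-1/(d+5)}$ until $B$ reaches $T^{\frac{d+4}{d+6}}$. Throughout this range, the seller must incur more regret in order to certify less. In high dimension the factor $n^2$ in $\Psi$ takes over, because frequent contexts can mask errors at rare ones.

**Proposition 5.4.** *(a) Run unmodified `DP-IGW` with uniform base measure and exploration parameter $\gamma_t=\Omega(t^{1/3})$, which is its schedule under constant oracle regret. For some $(f_0,\mathcal D)$, with the oracle that always returns $f_0$, every honest certificate computed from the run has $\mathbb E_{f_0,\mathcal D}U=\Omega(T^{\frac{3d+11}{3d+15}})$.*

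*(b) If honesty is required for all demands that are Lipschitz in price alone, then for some $(f_0,\mathcal D)$ with $f_0\in\mathcal L$, every algorithm has $\mathbb E_{f_0,\mathcal D}U\ge cT$.*

The rate in (a) is polynomially larger than $T\varepsilon^\star(T^{2/3})$ for every $d$. Part (b) shows that some regularity in the context is needed. Both results are proved with Theorem 5.3 in Appendix C.

## 6 LIMITATIONS

The upper bound assumes i.i.d. contexts, a known $L$, Lipschitz predictions and a fixed confidence level. The lower bound also applies to oblivious adversarial contexts, but we do not determine the optimal rate there. A logarithmic gap remains for $d\le2$. We report no experiments.

## A PROOF OF THEOREM 5.1

The parameters satisfy $\alpha\le1$ and
$$\eta\le\varepsilon\le\tfrac12,\qquad \eta^2\le\kappa\varepsilon^2,\qquad \alpha T\varepsilon\le B+T\eta.\tag{3}$$
For $d\le2$, this follows from $\kappa=1$ and $\ell\le R=T\eta^3$. For $d\ge3$, we have $\eta\le T^{-1/4}\le\varepsilon$. If moreover $\kappa<1$, then $\Psi(\varepsilon)=1$ gives $T\kappa^2\varepsilon^6\ge1$, so $\kappa\varepsilon^2\ge T^{-1/2}\ge\eta^2$.

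Put $L_1=L+1$. The functions $r$, $\hat r$ and $\Delta$ are $L_1$-Lipschitz in price.

**Definition A.1.** *For $g\in\mathcal L$, let $e=r-\hat r$ and*
$$\mathcal E_z(x)=\int_0^1a_z(x,p)\,e(x,p)^2\,dp,\qquad\bar{\mathcal E}_z=\int\mathcal E_z\,d\mathcal D.$$

**Lemma A.2.** *For every $x$ and $z\in(0,1]$, each of*
$$|v(x)-\hat v(x)|,\qquad v(x)-r(x,\hat p(x)),\qquad\int_0^1a_z(x,p)\big(v(x)-r(x,p)\big)dp$$
*is at most $C(z+\mathcal E_z(x)/z^2)$.*

*Proof.* We suppress $x$. Suppose $v-\hat v=2s\ge2z$. On an interval of length $s/L_1$ adjacent to an optimal price, $r\ge\hat v+s$. There $e\ge\Delta+s$, so $a_ze^2\ge zs$. Hence $\mathcal E_z\ge z^2s/L_1$.

Suppose next that $|e(\hat p)|=2s\ge2z$. On an interval of length $s/(2L_1)$ adjacent to $\hat p$, we have $|e|\ge s$ and $\Delta\le s$. There $a_ze^2\ge zs/2$, so $\mathcal E_z\ge z^2s/(4L_1)$.

Together these give $(v-\hat v)_++|e(\hat p)|\le C(z+\mathcal E_z/z^2)$. The claims now follow from
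$$\hat v-v\le-e(\hat p),\qquad v-r=(v-\hat v)+\Delta-e,\qquad a_z\Delta\le z,\qquad a_z|e|\le z+a_ze^2/z.\qquad\square$$

For the next two lemmas, fix any $f^\star,g\in\mathcal L$. Probabilities refer to Step 3. Define
$$u_j=\tfrac12\max_q\inf_{x\in\mathcal C_j}\big(r(x,q)-\hat v(x)\big),\qquad s_j=u_j\mathbb 1\{u_j\ge\varepsilon\},\qquad \bar s=\sum_j\mathcal D(\mathcal C_j)s_j .$$
Thus $s_j\in[0,1/2]$ measures the revenue that the model overlooks in cube $j$. For cubes of positive mass, let
$$\mu_j(q)=\mathbb E\big[\sqrt{a_\varepsilon(x,q)}\,e(x,q)\mid x\in\mathcal C_j\big].$$

**Lemma A.3.** *We have $V\le\int\hat v\,d\mathcal D+2\bar s+C\varepsilon$. If $s_j>0$, then $\mu_j\ge\sqrt{\varepsilon s_j}$ on an interval $I_j$ of length $s_j/L_1$.*

*Proof.* Both $r(\cdot,q)$ and $\hat v$ vary by at most $L\sqrt d\,\varepsilon$ on a cube. Taking $q$ optimal for $x\in\mathcal C_j$ gives
$$v(x)-\hat v(x)\le2u_j+2L\sqrt d\,\varepsilon\le2s_j+C\varepsilon.$$
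Integrating proves the first claim.

Let $I_j$ be adjacent to the maximizer in the definition of $u_j$. On $\mathcal C_j\times I_j$ we have $e\ge\Delta+s_j$. Since $s_j\ge\varepsilon$, this implies $\sqrt{a_\varepsilon}\,e\ge\sqrt{\varepsilon s_j}$. $\square$

**Lemma A.4.** *(i) With probability at least $1-\delta/3$, $\hat S\ge c\Gamma\bar s-C\Gamma\varepsilon$. (ii) $\mathbb E\hat S_+\le C(\Gamma\varepsilon+\alpha T\bar{\mathcal E}_\varepsilon)$.*

*Proof.* Let $\mathcal G_0$ be generated by the sequence of cubes visited. It determines the counts $N_j$, the number $J$ of panels, and the size $k_i$ and cube $j(i)$ of each panel $i$. Let $\mathcal G_1$ also contain the activations and the test prices $q_i$.

Given $\mathcal G_1$, the $Z_t$ are independent. Within an active panel $i$ they are identically distributed, with mean $\beta_i=\mu_{j(i)}(q_i)$, second moment at most $1$, and $|Z_t|\le\sqrt{2/\varepsilon}$. Jensen's inequality gives
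$$S:=\sum_{i\text{ active}}k_i\beta_i^2,\qquad \mathbb ES\le\alpha H\bar{\mathcal E}_\varepsilon.\tag{4}$$

Call panel $i$ a *hit* if it is active, $s_{j(i)}>0$ and $q_i\in I_{j(i)}$. Given $\mathcal G_0$, hits are independent with probabilities $\alpha s_{j(i)}/L_1$.

We use one consequence of Chebyshev's inequality repeatedly. If $W\ge0$ and $\operatorname{Var}W\le2\mathbb EW$, then
$$\mathbb P\big(W\ge\tfrac12\mathbb EW-12/\delta\big)\ge1-\delta/12.\tag{5}$$
This covers sums of independent $[0,1]$-valued variables.

**Alarm score ($d\le2$).** Here $\Gamma\varepsilon=\ell$. By Bernstein's inequality and a union bound, with probability at least $1-1/T$ every active panel satisfies
$$\Big|\sum_t Z_t-k_i\beta_i\Big|\le b_{k_i}.$$
On this event an alarm implies $k_i\beta_i>b_{k_i}$, hence $k_i\beta_i^2\ge\ell$, and so $\hat S\le S$. Always $\hat S\le T\ell$. Therefore $\mathbb E\hat S\le\mathbb ES+\ell$, which proves (ii).

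Call a panel *long* if $k_i\varepsilon s_{j(i)}\ge144\ell$. By Lemma A.3, a long hit has
$$k_i\beta_i\ge\max\{12\sqrt{k_i\ell},\,144\ell/\sqrt\varepsilon\}>3b_{k_i},$$
so it raises an alarm on the event above.

Since $\varepsilon^{d+2}\ge\ell/T$, we have $J\le M+H/m\le CT\varepsilon^2/\ell$. Panels that are not long therefore contribute at most $144J\ell/\varepsilon\le CT\varepsilon$ to $\sum_ik_is_{j(i)}$. The full sum consists of $H$ independent $[0,1]$-valued terms of mean $\bar s$, one per customer. By (5), with probability at least $1-\delta/12$,
$$\sum_{i\text{ long}}k_is_{j(i)}\ge T\bar s/4-CT\varepsilon.$$

Given $\mathcal G_0$, the expected number of long hits is at least $\alpha/(L_1m)$ times the left side. Apply (5) conditionally, and use $\Gamma/2\le\ell\alpha T/m\le\Gamma$. This gives $\hat S\ge c\Gamma\bar s-C\Gamma\varepsilon-C\ell$, with total failure probability at most $1/T+\delta/6$. This proves (i).

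**Pair score ($d\ge3$).** With $n=T\varepsilon^d$, (1) says $\alpha T\kappa n\varepsilon^6=1$ and $n\varepsilon^2\le1$. Consequently,
$$\Gamma\varepsilon=\frac1{n\varepsilon^3}\ge1,\qquad(\Gamma\varepsilon)^2=\alpha\kappa\varepsilon^{-d},\qquad J\le\min\{H,M+H\varepsilon^2\}\le C\kappa\varepsilon^{-d}.$$
The number $J'$ of active panels thus satisfies $\mathbb EJ'\le C(\Gamma\varepsilon)^2$.

Given $\mathcal G_1$, the score of a panel with size $k$ and residual mean $\beta$ has mean $(k-1)\beta^2$ and variance
$$\frac{2k(k-1)\operatorname{Var}(Z_1Z_2)+4k(k-1)(k-2)\beta^2\operatorname{Var}Z_1}{k^2}\le2+4(k-1)\beta^2.$$
So $\hat S$ has conditional mean $S'=\sum_{i\text{ active}}(k_i-1)\beta_i^2\le S$ and conditional variance at most $2J'+4S'$. It follows that
$$\mathbb E\hat S_+\le\mathbb ES+\sqrt{2\mathbb EJ'+4\mathbb ES},$$
which proves (ii) by (4). Markov's inequality for $J'$ and Chebyshev's inequality for $\hat S$ also give, with probability at least $1-\delta/6$,
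$$\hat S\ge S'/2-C\Gamma\varepsilon.\tag{6}$$

It remains to bound $S'$ from below. By Lemma A.3,
$$S'\ge W:=\sum_{i\text{ hit}}\min\{1,(k_i-1)\varepsilon s_{j(i)}\}.$$
Each summand is at least $(k_i-1)\varepsilon^2$, because $k_i-1\le\varepsilon^{-2}$ and $s_{j(i)}\ge\varepsilon$. It is also at least $\varepsilon s_{j(i)}\mathbb 1\{k_i\ge2\}$.

Within cube $j$ we have $\sum_i(k_i-1)\ge(N_j-1)_+/2$, and the first panel has at least two members whenever $N_j\ge2$. Averaging the two bounds yields
$$\mathbb E[W\mid\mathcal G_0]\ge\frac{\alpha\varepsilon}{4L_1}\Phi,\qquad \Phi=\sum_j\phi_j(N_j),\qquad\phi_j(N)=\varepsilon s_j(N-1)_++s_j^2\mathbb 1\{N\ge2\}.$$
The increments of $\phi_j$ lie in $[0,1]$ and satisfy $N(\phi_j(N)-\phi_j(N-1))\le2\phi_j(N)$. The Efron–Stein inequality, applied by deleting one customer at a time, gives $\operatorname{Var}\Phi\le2\mathbb E\Phi$.

Let $\lambda_j=H\mathcal D(\mathcal C_j)$. If $\lambda_j\ge2$, then $\mathbb E\phi_j(N_j)\ge\varepsilon s_j\lambda_j/2$. If $\lambda_j<2$, then $\mathbb P(N_j=2)\ge c\lambda_j^2$, so $\mathbb E\phi_j(N_j)\ge c(s_j\lambda_j)^2$. In both cases,
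$$\mathbb E\phi_j(N_j)\ge c(\kappa\varepsilon s_j\lambda_j-\kappa^2\varepsilon^2).$$
Since $M\kappa\le2^dT$, summing gives $\alpha\varepsilon\,\mathbb E\Phi\ge c\Gamma\bar s-C\Gamma\varepsilon$.

Apply (5) to $\Phi$, and then to $W$ given $\mathcal G_0$. The additive constants are absorbed because $\Gamma\varepsilon\ge1$. With probability at least $1-\delta/6$, we get $W\ge c\Gamma\bar s-C\Gamma\varepsilon$. Together with (6), this proves (i). $\square$

**Theorem 5.1 (Restated).** *Algorithm 1 is honest. If $f^\star\in\mathcal F$, then $\mathbb E\,\mathrm{Reg}(T)\le C(B+T\eta)$ and $\mathbb EU\le CT\varepsilon$.*

*Proof.* We first prove honesty. Given $g$, the average of $\hat v(x_t)$ over $t>H$ is within $C/\sqrt T\le C\varepsilon$ of its mean with probability at least $1-\delta/3$. For large $C_0$, Lemmas A.3 and A.4(i) therefore give
$$\mathbb P(\hat V\ge V)\ge1-2\delta/3.\tag{7}$$
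Moreover,
$$\mathrm{Reg}(t)=tV-\sum_{u\le t}p_uy_u+D_t,\qquad D_t=\sum_{u\le t}\big(v(x_u)-V+p_uy_u-r(x_u,p_u)\big).\tag{8}$$
Here $D_t$ is a martingale with increments bounded by $2$. So $D_T\le C_0\sqrt T$ with probability at least $1-\delta/3$, and honesty follows from (7).

Now let $f^\star\in\mathcal F$. In Step 1, the law of $p_t$ dominates the density $a_\eta(x_t,\cdot)$, and $|e|\le|f^\star-\hat f_t|$. Assumption 3.2 and the uniform choice of $\tau$ give $\mathbb E\bar{\mathcal E}_\eta\le R/H=2\eta^3$. Since $a_\varepsilon\le(\varepsilon/\eta)a_\eta$, (3) gives
$$\mathbb E\bar{\mathcal E}_\varepsilon\le2\varepsilon\eta^2\le2\kappa\varepsilon^3.$$

By Lemma A.2 with $z=\eta$, Step 1 and the greedy prices of Step 3 have expected regret at most $CT\eta$. Given $g$ and $x_t$, test prices in Step 3 have density $\alpha a_\varepsilon(x_t,\cdot)$. By Lemma A.2 with $z=\varepsilon$, they cost at most $C\alpha T\varepsilon$. Hence
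$$\mathbb E\,\mathrm{Reg}(T)\le C(T\eta+\alpha T\varepsilon)\le C\min\{B+T\eta,\ T\varepsilon\}.$$

Lemma A.4(ii) gives $\mathbb E\hat S_+\le C\Gamma\varepsilon$. Combined with the bound on $|v-\hat v|$ in Lemma A.2, this yields
$$\mathbb E(\hat V-V)_+\le C\varepsilon.\tag{9}$$
Finally, (8) implies $U\le T(\hat V-V)_++\mathrm{Reg}(T)+|D_T|+C_0\sqrt T$. Taking expectations gives $\mathbb EU\le CT\varepsilon$. $\square$

## B PROOF OF COROLLARY 5.2

The use of fast value estimates for model selection follows Foster et al. (2019) and Lee et al. (2021). Let $T_0=2\lceil T^{\frac{d+2}{d+3}}\rceil$ and $\Theta=C'T_0\log T$ for a large constant $C'$. The algorithm has three stages.

1. Run Algorithm 1 with horizon $T_0$, budget $T_0^{2/3}$ and level $\delta/4$, and keep $\hat V$.
2. Restart the oracle and follow Step 1 with $\eta=(R/T)^{1/3}$. Stop when $\sum_t(\hat V-p_ty_t)$, summed over this stage, exceeds $\Theta$.
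3. For any remaining steps, run a Lipschitz contextual bandit algorithm with expected regret $\tilde{\mathcal O}(T^{\frac{d+2}{d+3}})$ (Slivkins, 2014).

By (8), after $t$ steps of stage 2 the monitored sum equals the regret of that stage plus $t(\hat V-V)$, up to a martingale. By Kolmogorov's inequality, this martingale stays within $C\sqrt T$ with probability at least $1-\delta/4$.

Let $f^\star\in\mathcal L$. Stage 1 costs at most $T_0$. By (7), $\hat V\ge V$ with probability at least $1-\delta/4$. On these two events, stage 2 costs at most $\Theta+1+C\sqrt T$. Markov's inequality for stage 3 proves the first claim.

Let $f^\star\in\mathcal F$. By (1) and (9),
$$T\,\mathbb E(\hat V-V)_+\le CT\,T_0^{-\frac1{d+2}}\log T\le CT_0\log T.$$
By Theorem 5.1 and Lemma A.2, stage 1 and an unstopped stage 2 have total expected regret at most $CT^{2/3}R^{1/3}$. Apply Markov's inequality to both quantities. For large $C'$, with probability at least $1-\delta$, stage 2 never stops and the regret is $\tilde{\mathcal O}(T^{2/3})$. $\square$

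## C PROOF OF THEOREM 5.3 AND PROPOSITION 5.4

**Construction.** For a positive integer $K$, set
$$\varepsilon=1/K,\qquad \theta=\varepsilon/40,\qquad h=\theta/4,\qquad M=K^d,\qquad n=T/M.$$
Define
$$f_0(p)=\begin{cases}1/4,&p\le1/2,\\ 1/(8p),&1/2\le p\le3/4,\\ 4h+(1/8-3h)/p,&p\ge3/4.\end{cases}$$
The unique optimal price is $1$, with revenue $1/8+h$. Every price in the *plateau* $[1/2,3/4]$ has revenue $1/8$.

Split the plateau into $K$ equal intervals $Q_k$ with midpoints $c_k$, and let $\varphi_k(p)=(1-8|p-c_k|/\varepsilon)_+$. Call the points $\xi_j\in\{\varepsilon,2\varepsilon,\dots,1\}^d$ *sites*, and let $\psi_j(x)=(1-2\|x-\xi_j\|_2/\varepsilon)_+$. A *bump* at site $j$ is $\pm\theta\psi_j(x)\varphi_k(p)$, where the sign and $k$ are uniformly random. An alternative demand is $f_0$ plus at most one bump per site.

Bumps have disjoint interiors. Their slopes are at most $1/20$ in $x$ and $1/5$ in $p$, while $f_0'\in[-1/2,-2/9]$ on the plateau. So every alternative lies in $\mathcal L$ and is non-increasing in price. It has $v\ge1/8+h$ everywhere, and $v(\xi_j)\ge1/8+2h$ at a site with a positive bump.

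Given a prior on $\mathcal D$ and the alternative, let $\mathbb P_1$ be the law of the seller's record, including its random draws. Let $\mathbb P_0$ be the law under the same prior on $\mathcal D$ with $f^\star=f_0$. Let $X_j$ count the plateau prices posted at site $j$, and let $X=\sum_jX_j$. Lemmas C.1 and C.2 are stated and proved at the end.

*Proof of Theorem 5.3.* Take $K=\lceil1/(c_1\varepsilon^\star(B))\rceil$ for a small constant $c_1\in(0,1)$. The function $\Psi$ is a minimum of monomials of degree at least $6$, so (1) gives
$$\Psi(\varepsilon)\le c_1^6,\qquad n\varepsilon^2\le1,\qquad \varepsilon\sqrt T\to\infty,\qquad M\to\infty.$$
Each plateau price costs $h$ under $f_0$. Hence $\mathbb E_0X\le\min\{T,160B/\varepsilon\}$.

*Case 1: $n>1/2$.* Let $\mathcal D$ be uniform on the sites, and give each site a bump independently with probability $1/2$. The fraction of sites with a positive bump tends to $1/4$ in probability. Lemma C.2 with $\omega_{jt}=1/M$ gives
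$$D_{KL}(\mathbb P_0\|\mathbb P_1)\le C\varepsilon^6n\,\mathbb E_0X\le C\Psi(\varepsilon).$$
For small $c_1$, Pinsker's inequality and Lemma C.1 finish this case.

*Case 2: $n\le1/2$.* Independently, make each site *heavy*, with weight $1$, with probability $n$. Otherwise make it *light*, with weight $n$. Let $\mathcal D$ be proportional to the weights. Each light site receives a bump independently with probability $1/2$, and heavy sites receive none.

The total weight has mean $T(2-n)$. The weight of sites with a positive bump has mean $T(1-n)/4$. Both have variance at most $T$. So, with probability $1-o(1)$, positive bumps carry $\mathcal D$-mass at least $1/12-o(1)$.

Generate the contexts as follows. Draw independent Poisson counts $N_j$ with means equal to the weights. List $N_j$ copies of each $\xi_j$ in uniformly random order and use the first $T$. If the list is too short, which has probability $o(1)$, extend it with draws from $\mathcal D$. Given the weights, the resulting contexts are i.i.d. from $\mathcal D$.

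Condition on a list of length at least $T$. The bumps remain independent across sites. By Bayes' rule, site $j$ has one with probability
$$\pi_j=\frac12\cdot\frac{(1-n)\,n^{N_j}\exp(-n)}{(1-n)\,n^{N_j}\exp(-n)+n\exp(-1)}\le\min\Big\{\frac12,\ \frac32\,n^{N_j-1}\Big\}.$$
Apply Lemma C.2 with $\omega_{jt}=\mathbb 1\{x_t=\xi_j\}$, so that $\nu_j\le N_j$. Sites with $N_j\le1$ contribute nothing. For $N_j\ge2$,
$$\pi_j^2N_j\exp(N_j\varepsilon^2)\le3n^2N_j4^{2-N_j}\exp(N_j)\le Cn^2.$$
The conditional divergence is thus at most $C\varepsilon^6n^2\,\mathbb E_0[X\mid\text{list}]$.

The list has the same law under both hypotheses. Pinsker's and Jensen's inequalities give
$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le o(1)+\sqrt{C\Psi(\varepsilon)}.$$
For small $c_1$, Lemma C.1 yields $\mathbb E_0U\ge cT\varepsilon^\star(B)$. Some $\mathcal D$ in the support of the prior attains at least this average. $\square$

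*Proof of Proposition 5.4.* (a) Use the prior of Case 1 with $K=\lceil T^{4/(3d+15)}/c_1\rceil$. The greedy price is $1$, and `DP-IGW` has density $1/(1+\gamma_th)$ on the plateau. We may therefore take $\omega_{jt}=40\varepsilon^d/\gamma_t$. This gives
$$\nu_j\le CT^{2/3}\varepsilon^d,\qquad \mathbb E_0X\le CT^{2/3}/\varepsilon,\qquad \nu_j\varepsilon^2\le CT^{\frac{2-2d}{3d+15}}\le C.$$
Lemma C.2 bounds the divergence by $CT^{4/3}\varepsilon^{d+5}\le Cc_1^{d+5}$. For small $c_1$, Lemma C.1 gives $\mathbb E_0U\ge cT\varepsilon$.

(b) Use the prior of Case 1 with $K=1$, but take any $M=T^3$ distinct sites and let $\psi_j$ be the indicator of $\xi_j$. The alternatives remain Lipschitz in price. Lemma C.2 bounds the divergence by $CT^2/M=o(1)$, and Lemma C.1 gives $\mathbb E_0U\ge cT$. $\square$

**Lemma C.1.** *Suppose $\varepsilon\sqrt T\to\infty$ and $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le1/4+o(1)$. Suppose also that, with probability $1-o(1)$ under the prior, at least $T/20$ contexts fall on sites with a positive bump. Then every algorithm that is honest on the alternatives has $\mathbb E_0U\ge Th/1000$ for large $T$.*

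*Proof.* Assume otherwise, and consider the event
$$E=\Big\{U\le\tfrac{Th}{100},\quad \sum_tp_ty_t\le T\big(\tfrac18+h\big)+\tfrac{Th}{100}\Big\}.$$
Under either hypothesis, Azuma's inequality gives $|\sum_t(p_ty_t-r(x_t,p_t))|\le Th/100$ with probability $1-o(1)$. Together with Markov's inequality for $U$, this yields $\mathbb P_0(E)\ge0.9-o(1)$.

Under the alternative, $\sum_tv(x_t)\ge T(1/8+h)+Th/20$ with probability $1-o(1)$. Outside an event of probability $o(1)$, $E$ therefore implies $\mathrm{Reg}(T)\ge3Th/100>U$. Honesty gives $\mathbb P_1(E)\le1/2+o(1)$, which contradicts the bound on total variation. $\square$

**Lemma C.2.** *Let the contexts be independent, with fixed and possibly degenerate laws on the sites. Let site $j$ carry a bump with probability $\pi_j\le1/2$, independently of the other sites and of the contexts. Suppose deterministic numbers $\omega_{jt}$ satisfy*
$$\mathbb P_0(x_t=\xi_j,\ p_t\in Q_k\mid\text{record before step }t)\le\omega_{jt}\quad\text{for all }k.$$
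*Then, with $\nu_j=\sum_t\omega_{jt}$,*
$$D_{KL}(\mathbb P_0\|\mathbb P_1)\le\varepsilon^6\sum_j\pi_j^2\,\nu_j\exp(\nu_j\varepsilon^2)\,\mathbb E_0X_j.$$
*Sites that are almost surely visited at most once may be omitted from the sum.*

*Proof.* For a step with $x_t=\xi_j$ and $p_t\in Q_k$, put
$$\zeta_t=\theta\varphi_k(p_t)\,\frac{y_t-f_0(p_t)}{f_0(p_t)(1-f_0(p_t))}.$$
On the plateau $f_0\in[1/6,1/4]$, so $|\zeta_t|<1$. Under $\mathbb P_0$, given the past and $(x_t,p_t)$, the variable $\zeta_t$ has mean zero and variance at most $\varepsilon^2$.

Let $\Lambda^\pm_{jk}$ be the product of $1\pm\zeta_t$ over these steps. The seller's decision rule cancels from the likelihood ratio, so
$$\frac{d\mathbb P_1}{d\mathbb P_0}=\prod_j\Lambda_j,\qquad\Lambda_j=1-\pi_j+\frac{\pi_j\varepsilon}2\sum_k(\Lambda^+_{jk}+\Lambda^-_{jk})\ge\frac12.$$
Each $\Lambda_j$ is a mean-one martingale in time, and it equals $1$ if site $j$ is visited at most once. Since $-\log z\le1-z+(z-1)^2$ for $z\ge1/2$,
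$$D_{KL}(\mathbb P_0\|\mathbb P_1)\le\sum_j\mathbb E_0(\Lambda_j-1)^2.$$

Fix $j$ and let $G_k=\Lambda^+_{jk}-\Lambda^-_{jk}$. A step in $\{\xi_j\}\times Q_k$ adds $\zeta_t(\Lambda^+_{jk}+\Lambda^-_{jk})$ to $G_k$ and adds $\frac12\pi_j\varepsilon\,\zeta_tG_k$ to $\Lambda_j$. Because $\Lambda^+_{jk}\Lambda^-_{jk}=\prod(1-\zeta_t^2)\le1$, we have
$$(\Lambda^+_{jk}+\Lambda^-_{jk})^2\le G_k^2+4.$$

Let $w_t=\mathbb E_0\sum_kG_k^2$ after step $t$. Then $w_0=0$ and
$$w_t\le(1+\varepsilon^2\omega_{jt})\,w_{t-1}+4\varepsilon^2\,\mathbb P_0\big(x_t=\xi_j,\ p_t\in[\tfrac12,\tfrac34]\big).$$
Hence $w_t\le4\varepsilon^2\exp(\nu_j\varepsilon^2)\,\mathbb E_0X_j$ for all $t$. By orthogonality of martingale increments,
$$\mathbb E_0(\Lambda_j-1)^2\le\frac{\pi_j^2\varepsilon^4}4\sum_t\omega_{jt}w_{t-1}\le\varepsilon^6\pi_j^2\,\nu_j\exp(\nu_j\varepsilon^2)\,\mathbb E_0X_j.\qquad\square$$
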